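# Proximal Sufficient Factor Broadcasting: Tight Convergence Rates under Bounded Staleness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient Factor Broadcasting (SFB) trains a matrix-parametrized model on machines that exchange low-rank updates, possibly late, and never exchange parameters. Xie et al. proved a rate of $O(\log C/\sqrt C)$ after $C$ iterations for problems without a regularizer, and left the proximal algorithm open. We remove this restriction. Proximal SFB attains the rate $O(C^{-1/3})$ for every closed convex regularizer, and this is tight. For polyhedral, separable and strongly convex regularizers, and for the constraint used in sparse coding, the rate is $O(C^{-1/2})$. For group Lasso it is exactly $\Theta(C^{-4/9})$, and mixed norms realize every exponent in $(1/3,4/9]$. The lower bounds hold for every learning-rate sequence, on every machine and at every iteration, and they also match the dependence on staleness. A local replay step, which changes no message, restores the rate $O(C^{-1/2})$ and almost sure convergence for every regularizer.

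## 1 Introduction

Many models whose parameter is a matrix $W$ are trained with a regularizer or a constraint $h(W)$. Sparse coding bounds the columns of its dictionary, nonnegative matrix factorization restricts signs, and multiclass classifiers select features through $\ell_1$ or group Lasso penalties. Stochastic gradient descent (SGD) handles such terms by following each gradient step with a proximal step.

When $W$ is large, sending it across a cluster is expensive. Sufficient Factor Broadcasting, introduced by Xie et al. [1], avoids this cost. Each of $P$ machines keeps its own copy of $W$, broadcasts the vectors that generate its updates, and applies the proximal operator locally. Updates may arrive up to $s$ iterations late. For smooth nonconvex losses and bounded iterates, the main theorem of [1] bounds the squared gradient norm by
$$O\big((L+L_F)\sigma^2Ps\log C/\sqrt C\big),$$
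where $L,L_F$ are smoothness constants and $\sigma^2$ is the gradient variance. The theorem assumes $h\equiv0$, and the proximal case is listed there as future work. Later analyses of this communication pattern, notably elastic consistency [3], sharpen the rate but keep the assumption.

The assumption matters because additions commute and proximal steps do not. Start at $0$ under the constraint $W\ge0$. The updates $+1,-1$ lead to $0$, while the same updates in the opposite order lead to $1$. Two copies can therefore differ after every message has arrived, and SFB has no averaging step to bring them back together.

In this paper, we determine how fast this disagreement grows and what it costs. Our contributions are the following.

- We extend the convergence rate guarantee to every closed convex $h$, with no change to the algorithm and under weaker assumptions than [1].
- We prove matching lower bounds for all learning-rate sequences. They show that the exponent of the rate depends on the regularizer (Table 1).
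- We show that the asymptotic conclusions of [1] fail for proximal SFB in general. They hold, along the whole sequence, if $h$ is strongly convex or if each machine replays its recent updates in order.

| Regularizer | Rate for proximal SFB |
|---|---|
| Polyhedral or separable ($\ell_1$, elastic net, nonnegativity, simplex) | $O(C^{-1/2}+(s/C)^{2/3})$ |
| Column norm constraints, or strongly convex | $O(C^{-1/2})$ for fixed $s$ |
| Group Lasso | $\Theta((s/C)^{4/9})$ |
| Mixed $\ell_{1,r}$ norms, $1<r\le2$ | $\Theta((s/C)^{2r/(3r+3)})$ |
| All closed convex functions | $\Theta((s/C)^{1/3})$ |

*Table 1: Worst-case squared stationarity error over each class, for large $C$. Only the dependence on $s$ and $C$ is shown.*

Section 2 defines the algorithm and Section 3 states the results. Section 4 discusses earlier work, Section 5 concludes, and the appendix contains the proofs.

## 2 Proximal Sufficient Factor Broadcasting

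We consider the problem
$$\textbf{(P)}\qquad\min_{W\in\mathbb R^{J\times D}}\ \Phi(W)=F(W)+h(W),\qquad F=\sum_{p=1}^PF_p,$$
where $F_p$ is the possibly nonconvex loss on the data of machine $p$. We write $\|\cdot\|$ for the Frobenius norm and $\operatorname{prox}_{\eta h}(W)=\arg\min_V\{\eta h(V)+\frac12\|V-W\|^2\}$.

**Local update.** All machines start at $W^0$. At iteration $c\ge0$, machine $p$ computes a stochastic gradient $g_p^c$ of $F_p$ at its copy $W_p^c$. It broadcasts the sufficient factors of $U_p^c=-\eta_cg_p^c$, where the learning rates $\eta_c>0$ are deterministic.

Let $\tau_p^q(c)$ be the index of the last update of machine $q$ that has entered $W_p^c$. These counters start at $-1$, are nondecreasing, and satisfy
$$0\le(c-1)-\tau_p^q(c)\le s,\qquad\tau_p^p(c)=c-1.$$
Each machine adds the updates that have just arrived and takes one proximal step:
$$W_p^{c+1}=\operatorname{prox}_{\eta_ch}(W_p^c+V_p^c),\qquad V_p^c=\sum_{q=1}^P\ \sum_{t=\tau_p^q(c)+1}^{\tau_p^q(c+1)}U_q^t.\tag{1}$$
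This is the proximal algorithm of [1, Section 3] under the delay model of [1, Section 5.2]. For $h\equiv0$ it is the recursion analyzed there.

**Stationarity.** We use the norm of the proximal gradient,
$$\mathcal R(W)=L_F\big\|W-\operatorname{prox}_{h/L_F}\big(W-\nabla F(W)/L_F\big)\big\|,$$
where $L_F$ is a Lipschitz constant of $\nabla F$. It vanishes exactly at the stationary points of **(P)**, and equals $\|\nabla F(W)\|$ when $h\equiv0$.

## 3 Theory

### 3.1 Convergence Analysis

Let $\mathcal F^{c-1}$ be the history consisting of all samples drawn before iteration $c$ and all counters $\tau_p^q(t)$ with $t\le c$. Delays may depend on earlier samples in any way.

**Assumption 1.**

1. $h$ is proper, closed and convex, and $\Phi(W^0)-\inf\Phi\le\Delta$ for some $0<\Delta<\infty$.
2. $\nabla F_p$ is $L_p$-Lipschitz and $\nabla F$ is $L_F$-Lipschitz, with $0<L_F\le L:=\sum_pL_p$.
3. Given $\mathcal F^{c-1}$, the gradients $g_p^c$ are independent, with means $\nabla F_p(W_p^c)$ and variances at most $\sigma^2$. For some $G>0$, almost surely $\sum_p\|g_p^c\|\le G$ for all $c$.

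For $h\equiv0$, the assumptions of [1] imply these. In particular, finitely many continuous gradients are bounded along bounded iterates, which gives $G$. We do not need the iterates to be bounded.

We compare the local copies with an auxiliary sequence that applies the same updates without delay:
$$W^{c+1}=\operatorname{prox}_{\eta_ch}\Big(W^c+\sum_{q=1}^PU_q^c\Big),\qquad d_c=\max_p\|W_p^c-W^c\|.\tag{2}$$

For $1\le s\le C$, the cost of staleness will be
$$\varepsilon=\big(\kappa L\Delta G\,(s/C)^\beta\big)^{2/3},\tag{3}$$
where $(\beta,\kappa)$ may be taken from any of the following cases that applies.

**(a) Polyhedral and separable.** If $h$ is a polyhedral function plus a finite convex function that is separable over entries, then $\beta=1$ and $\kappa$ depends only on $h$. If $h$ is itself separable over entries, then $\beta=1$ and $\kappa=1+\sqrt{JD}$. If $h\equiv0$, then $\beta=\kappa=1$.

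**(b) Mixed norms.** Let $h(W)=\sum_b\lambda_b\|W_{(b)}\|_r$, with $1<r\le2$, weights $\lambda_b\ge0$, and disjoint groups $W_{(b)}$ of at most $n$ entries. Group Lasso is the case $r=2$. Then
$$\beta=\frac r{r+1},\qquad\kappa=1+\big(18\,n^{1-r/2}\|\lambda\|_2/G\big)^{1/(r+1)}.$$

**(c) Arbitrary regularizers.** For every $h$, with $\Lambda=\operatorname{dist}(0,\partial h(W^0))\in[0,\infty]$,
$$\beta=\tfrac12,\qquad\kappa=\min\big\{17\sqrt{1+\Lambda/G},\ 2\sqrt s\big\}.$$
Here $\Lambda=0$ for any constraint, and for any norm when $W^0=0$.

In one further case we replace (3) by $\varepsilon=L\sqrt{A\Delta/C}$.

**(d) Curved regularizers.** If $h$ constrains each of the $D$ columns to the unit ball, then $A=8DsG$. If $h$ is $\mu$-strongly convex, then $A=s^2G^2(1/\mu+4/L_F)$.

**Theorem 1.** *Let Assumption 1 hold, let $1\le s\le C$, and let $\varepsilon$ be given by one of the cases (a)–(d). Run (1) with the constant learning rate*
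$$\eta=\min\Big\{\frac1{2L_F},\ \sqrt{\frac{\Delta}{L_FP\sigma^2C}},\ \frac{\Delta}{\varepsilon C}\Big\}.$$
*Then, for every admissible delay pattern:*

- *almost surely, $L^2d_c^2\le\varepsilon$ for all $c\le C$;*
- *the local copies satisfy*
$$\frac1C\sum_{c=0}^{C-1}\mathbb E\max_p\mathcal R(W_p^c)^2\le36\sqrt{\frac{L_F\Delta P\sigma^2}{C}}+\frac{36L_F\Delta}{C}+54\,\varepsilon.\tag{4}$$

Intuitively, the first two terms are the rate of synchronous SGD, whose $C^{-1/2}$ dependence is optimal in the bounded-variance model [19]. The whole effect of delays is contained in $\varepsilon$. The updates in transit have total size at most $\eta sG$, and a run consists of $C/s$ windows in which they can be reordered. In cases (a)–(c), we show that these reorderings amplify the disagreement by at most $\kappa(C/s)^{1-\beta}$.

For $h\equiv0$, the proof also bounds the quantity $\|\sum_p\nabla F_p(W_p^c)\|^2$ used in [1]. The logarithm disappears, staleness leaves the leading term, and $P\sigma^2$ moves under a square root. For this special case, improvements of that kind are known [3, 4]. The new content is the case $h\not\equiv0$, where the disagreement is no longer the sum of the updates in transit.

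### 3.2 Lower Bounds

None of the exponents in (3) can be improved. On $\mathbb R^3$, consider:

- for $\beta=1$, the constraint $0\le y\le x$;
- for $\beta=r/(r+1)$, the mixed norm $h=\frac G6\big(\|(x,y)\|_r+|z|\big)$;
- for $\beta=1/2$, the constraint $0\le y\le\sqrt{s/C}\,x$.

With $W^0=0$, each has $\kappa$ bounded by an absolute constant in the corresponding case (a), (b) or (c).

**Theorem 2.** *Fix $L,\Delta,G>0$, $P\ge2$, $1\le s\le C$, and one of these regularizers. There are losses satisfying Assumption 1, with $W^0=0$, $L_F=L$ and $\sigma=0$, such that every learning-rate sequence has an admissible delay pattern for which*
$$\min_{c\le C}\ \min_p\ \mathcal R(W_p^c)^2\ \ge\ k_\beta\min\Big\{G^2,\ L\Delta,\ \big(L\Delta G(s/C)^\beta\big)^{2/3}\Big\}.$$
*Here $k_\beta>0$ depends only on $\beta$. The same bound holds for the auxiliary sequence.*

*Moreover, for either of the first two regularizers and any sequence with $\sum_c\eta_c=\infty$, there are losses satisfying Assumption 1 and admissible delays such that $\inf_{c\ge0}\min_p\mathcal R(W_p^c)>0$ and $\liminf_cd_c>0$.*

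For large $C$, the bound matches $\varepsilon$ in all of $L,\Delta,G,s$ and $C$. When $\beta\le2/3$, this term dominates (4), which gives the $\Theta$ entries of Table 1. Thus, with just one iteration of staleness, group Lasso is polynomially slower than Lasso in the worst case.

The last statement covers the learning rate of [1]. It also explains why Theorem 1 tunes the learning rate to the horizon: disagreement created by large early steps can be permanent.

### 3.3 SFB with Replay

Machines can undo the effect of reordering without further communication. At iteration $c$, every machine holds all updates with index below $c_0=\max\{0,c-s\}$, so it can maintain $W^{c_0}$ exactly. In *SFB with replay*, machine $p$ forms $W_p^c$ by running iterations $c_0,\dots,c-1$ of (2) from $W^{c_0}$, omitting the updates it has not received. This is the rollback idea of replicated databases [18]. For $h\equiv0$ it coincides with ordinary SFB.

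**Cost.** With minibatch size $K$, a machine stores one more matrix and $O(sPK(J+D))$ buffered values. It performs at most $s+1$ update and proximal steps per iteration. Communication is unchanged.

**Theorem 3.** *Let Assumption 1 hold.*

- *For every $h$, SFB with replay satisfies Theorem 1 with $\beta=\kappa=1$.*
- *Let $\eta_c\le1/(2L_F)$ be nonincreasing, with $\sum_c\eta_c=\infty$ and $\sum_c\eta_c^2<\infty$. Use either SFB with replay and any $h$, or (1) with strongly convex $h$. Then, almost surely, $d_c\to0$ and $\max_p\mathcal R(W_p^c)\to0$.*

In the second statement, all machines have the same limit points, and every limit point is stationary. The theorem of [1] gives stationarity along a subsequence, for $h\equiv0$.

## 4 Related Works

The closest results are the theorem of [1], its conference version with partial broadcasting [2], and elastic consistency [3]. The last of these obtains an $O(C^{-1/2})$ rate with staleness in lower-order terms. It assumes that each copy stays within $O(\eta)$, in mean square, of the sum of all updates. This perturbed-iterate approach [4, 5] also underlies sharp results for asynchronous SGD with a server [6, 7]; see [8] for recent work on heterogeneous data. All of these concern additive updates.

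For composite problems, delayed methods keep one model on a server [10], while decentralized methods repeatedly average the parameters [11, 12]. Both transmit parameters, which SFB is designed to avoid. Gao et al. [13] observe that proximal steps break the perturbed-iterate analysis of error feedback, and switch to dual averaging for convex problems. We know of no earlier upper or lower rate for the recursion (1) with a nonsmooth regularizer and $s\ge1$.

Several of our tools are borrowed. Lemma 1 is the Moreau-envelope argument of Davis and Drusvyatskiy [9] with a bias term. For constraints, (1) is a discrete Skorokhod problem. Its solution map is known to obey a square-root estimate on convex sets [14] and a Lipschitz estimate on polyhedra [15, 16]. Our Lyapunov function in case (a), the estimate for balls in case (d), and the use of a narrow wedge adapt ideas from that literature and from hysteresis theory [17]. What we add is the estimate for mixed norms, the sharp dependence on $s$ for arbitrary convex functions, the resulting optimization rates, and the lower bounds.

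## 5 Conclusions and Future Works

We have extended the convergence theory of SFB from unregularized problems to all closed convex regularizers. The cost of staleness is governed by how much the proximal operator amplifies a reordering of updates. We determined this cost for polyhedral regularizers, mixed norms, and the class of all convex regularizers.

Some questions remain open. Our constant $\kappa$ for a general polyhedron can be exponential in the dimension. The lower bounds use different losses on different machines and worst-case delays, so random delays may allow better rates.

The exact exponent for the trace norm is also open. It lies between $1/3$ and $4/9$. The first bound is case (c). The second follows from Theorem 2, because on matrices with rows $(x,y,0)$ and $(0,0,z)$ the trace norm and its proximal operator agree with those of group Lasso.

## Appendix A: Proof of Theorem 1

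We use standard facts of convex analysis: $\partial h$ is monotone, both $\operatorname{prox}_{\eta h}$ and $I-\operatorname{prox}_{\eta h}$ are nonexpansive, and $V=\operatorname{prox}_{\eta h}(V+\eta v)$ exactly when $v\in\partial h(V)$.

### A.1 From disagreement to stationarity

Let $\Psi(W)=\min_V\{\Phi(V)+L_F\|V-W\|^2\}$. The function being minimized is strongly convex. Let $\hat W^c$ be its minimizer for $W=W^c$, and put $e_c=\|W^c-\hat W^c\|$.

**Lemma 1.** *Let the copies $W_p^c$ be any $\mathcal F^{c-1}$-measurable points, and let $\eta_c\le1/(2L_F)$. Under Assumption 1,*
$$\mathbb E[\Psi(W^{c+1})\mid\mathcal F^{c-1}]\le\Psi(W^c)-\eta_cL_F^2e_c^2+\eta_cL^2d_c^2+\eta_c^2L_FP\sigma^2,\tag{5}$$
$$\mathcal R(W)\le3L_F\big(e_c+\|W-W^c\|\big)\quad\text{for every }W.\tag{6}$$

*Proof.* By optimality,
$$\hat v^c:=2L_F(W^c-\hat W^c)-\nabla F(\hat W^c)\in\partial h(\hat W^c).$$
Hence $\hat W^c=\operatorname{prox}_{\eta h}(\hat W^c+\eta\hat v^c)$ for every $\eta>0$. Taking $\eta=1/L_F$, nonexpansiveness gives
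$$\|\operatorname{prox}_{h/L_F}(W^c-\nabla F(W^c)/L_F)-\hat W^c\|\le2e_c.$$
So $\mathcal R(W^c)\le3L_Fe_c$. Since $\mathcal R$ is $3L_F$-Lipschitz, (6) follows.

Write $\sum_pg_p^c=\nabla F(W^c)+b+\xi$. Here $b$ is $\mathcal F^{c-1}$-measurable with $\|b\|\le Ld_c$, and $\xi$ is conditionally centered with variance at most $P\sigma^2$. Taking $\eta=\eta_c$, we get
$$\|W^{c+1}-\hat W^c\|\le\big\|(1-2\eta L_F)(W^c-\hat W^c)-\eta(\nabla F(W^c)-\nabla F(\hat W^c))-\eta b-\eta\xi\big\|.$$
By convexity of the square, the conditional second moment is at most
$$\big((1-\eta L_F)e_c+\eta Ld_c\big)^2+\eta^2P\sigma^2\le(1-\eta L_F)e_c^2+\frac{\eta L^2d_c^2}{L_F}+\eta^2P\sigma^2.$$
Substituting into $\Psi(W^{c+1})\le\Phi(\hat W^c)+L_F\|W^{c+1}-\hat W^c\|^2$ gives (5). ∎

Put $\delta=\eta sG$ and $N=C/s\ge1$. In A.2–A.6 we prove that, almost surely and for all $c\le C$,
$$d_c\le\kappa\delta N^{1-\beta}\ \text{ in cases (a)–(c)},\qquad d_c^2\le A\eta\ \text{ in case (d)}.\tag{7}$$
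Together with $\eta\le\Delta/(\varepsilon C)$, either bound gives $L^2d_c^2\le\varepsilon$. This is the first claim.

By (6), $\max_p\mathcal R(W_p^c)^2\le18L_F^2e_c^2+18\varepsilon$. When $h\equiv0$, the same bound holds for $\|\sum_p\nabla F_p(W_p^c)\|^2\le(\mathcal R(W^c)+Ld_c)^2$. Sum (5), using $\Psi(W^0)\le\Phi(W^0)$ and $\Psi\ge\inf\Phi$. The left side of (4) is then at most
$$18\Big(\frac\Delta{\eta C}+\eta L_FP\sigma^2+2\varepsilon\Big).$$
The choice of $\eta$ gives (4). It remains to prove (7).

### A.2 The permanent part of the disagreement

Fix a machine $p$ and a sample path. Define
$$X^t=W_p^t-W^t,\qquad E^t=\sum_q\sum_{j=\tau_p^q(t)+1}^{t-1}U_q^j,\qquad Z^t=X^t+E^t.$$
The matrix $E^t$ is the sum of the updates in transit, so $\|E^t\|\le\delta$. Also $Z^0=0$ and $E^{t+1}=E^t+\sum_qU_q^t-V_p^t$. By (1) and (2), there are $v\in\partial h(W_p^t)$ and $v'\in\partial h(W^t)$ with
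$$Y^t:=Z^t-Z^{t-1}=-\eta_{t-1}(v-v').\tag{8}$$
Expanding the square gives
$$\|Z^t\|^2-\|Z^{t-1}\|^2=2\langle X^t,Y^t\rangle+2\langle E^t,Y^t\rangle-\|Y^t\|^2.\tag{9}$$
Monotonicity gives $\langle X^t,Y^t\rangle\le0$. If $h$ is $\mu$-strongly convex, with $\mu=0$ allowed, then (9) yields
$$\|Z^t\|^2\le\|Z^{t-1}\|^2-2\mu\eta_{t-1}\|X^t\|^2+\|E^t\|^2.\tag{10}$$
In each case below we bound $Z^t$ and use $\|X^t\|\le\|Z^t\|+\delta$.

### A.3 Case (a)

If $h\equiv0$, then $Z^t=0$. If $h$ is separable and an entry satisfies $Z_i^t>\delta$, then $X_i^t>0$, so (8) gives $Z_i^{t-1}\ge Z_i^t$. By induction and symmetry, $|Z_i^t|\le\delta$. This proves the two explicit values of $\kappa$.

In general, write the polyhedral part as $\max_i(\langle a_i,W\rangle+b_i)$, restricted to a set $\{\langle c_j,W\rangle\le b'_j\text{ for all }j\}$. A subgradient is a convex combination of active $a_i$ plus a nonnegative combination of active $c_j$.

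Let $\mathcal N$ consist of the nonzero vectors among $a_i-a_k$, $\pm c_j$ and the signed coordinate vectors, normalized to length one. If $i$ is active at $W_p^t$ and $k$ is active at $W^t$, then $\langle a_i-a_k,X^t\rangle\ge0$. The same sign holds for $c_j$ active at $W_p^t$, for $-c_j$ with $c_j$ active at $W^t$, and for each coordinate term from the separable part. Hence $-Y^t$ is a nonnegative combination of vectors $n\in\mathcal N$ with $\langle n,X^t\rangle\ge0$. Each of them satisfies
$$\langle n,Z^t\rangle\ge-\delta.\tag{11}$$

Let $S$ range over the finitely many intersections of hyperplanes $n^\perp$, $n\in\mathcal N$, including the whole space. Let $\Pi_S$ be the orthogonal projection onto $S$, and let $\alpha$ be the least nonzero value of $\|\Pi_Sn\|$. Define
$$k_0=0,\qquad k_{i+1}=k_i+\frac{(2+\sqrt{k_i})^2}{\alpha^2},\qquad Q(Z)=\max_S\big\{\|\Pi_SZ\|^2+k_{\operatorname{codim}S}\,\delta^2\big\}.$$

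Let $S$ attain the maximum at $Z^t$, let $i$ be its codimension, and put $\nu=\Pi_SZ^t$. Comparing $S$ with the whole space gives $\|Z^t-\nu\|\le\sqrt{k_i}\,\delta$. So every $n$ satisfying (11) has $\langle n,\nu\rangle\ge-(1+\sqrt{k_i})\delta$.

If $\Pi_Sn=0$, then $\langle n,\nu\rangle=0$. Otherwise, comparing $S$ with $S\cap n^\perp$ gives
$$\langle n,\nu\rangle^2\ge\|\Pi_Sn\|^2(k_{i+1}-k_i)\delta^2\ge(2+\sqrt{k_i})^2\delta^2,$$
which forces $\langle n,\nu\rangle>0$. Therefore $\langle\nu,Y^t\rangle\le0$, and
$$Q(Z^{t-1})\ge\|\nu-\Pi_SY^t\|^2+k_i\delta^2\ge Q(Z^t).$$
It follows that $\|Z^t\|^2\le Q(Z^t)\le Q(0)\le k_{JD}\delta^2$. This proves (7) with $\kappa=1+\sqrt{k_{JD}}$.

### A.4 Case (b)

Fix a group $b$ and restrict all matrices to it. Let $r'=r/(r-1)\ge2$, and let $x,x'$ be the restrictions of $W_p^t,W^t$. Then $Y^t=-\eta\lambda_b(u-u')$, where $u,u'$ lie in the unit $\ell_{r'}$ ball, $\langle u,x\rangle=\|x\|_r$ and $\langle u',x'\rangle=\|x'\|_r$. Put
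$$w=\tfrac12\|u-u'\|_{r'}\le1,\qquad\chi=\|X^t\|_r,\qquad e=\|E^t\|_r.$$

Clarkson's inequality for $r'\ge2$ states that
$$\Big\|\frac{u+u'}2\Big\|_{r'}^{r'}+\Big\|\frac{u-u'}2\Big\|_{r'}^{r'}\le\frac{\|u\|_{r'}^{r'}+\|u'\|_{r'}^{r'}}2.$$
It gives $\|u+u'\|_{r'}\le2(1-w^{r'}/r')$. Hence
$$\langle x,u-u'\rangle=2\|x\|_r-\langle x,u+u'\rangle\ge2\|x\|_rw^{r'}/r'.$$
Adding the symmetric inequality for $x'$ yields $\langle X^t,u-u'\rangle\ge2\chi w^{r'}/r'$. By convexity of $\|\cdot\|^{r+1}$,
$$\begin{aligned}\|Z^t\|^{r+1}-\|Z^{t-1}\|^{r+1}&\le(r+1)\|Z^t\|^{r-1}\langle X^t+E^t,Y^t\rangle\\&\le2(r+1)\eta\lambda_b\|Z^t\|^{r-1}w\Big(e-\frac{\chi w^{r'-1}}{r'}\Big).\end{aligned}$$

Suppose the right side is positive. Then $\chi w^{r'-1}\le r'e$. Since $(r-1)(r'-1)=1$ and $(r')^{r-1}\le2$, we get $\chi^{r-1}w\le2e^{r-1}$. Also $\|Z^t\|^{r-1}\le\chi^{r-1}+e^{r-1}$, so $\|Z^t\|^{r-1}w\le3e^{r-1}$. In all cases, therefore,
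$$\|Z^t\|^{r+1}-\|Z^{t-1}\|^{r+1}\le18\eta\lambda_be^r\le18\eta\lambda_bn^{1-r/2}\|E^t\|^r.$$

Return to the full matrices and let $\delta_b^2=\frac1C\sum_{t=1}^C\|E_{(b)}^t\|^2$, so that $\sum_b\delta_b^2\le\delta^2$. Summing over $t$ and applying Jensen's inequality gives
$$\|Z_{(b)}^c\|^{r+1}\le18n^{1-r/2}\eta C\lambda_b\delta_b^r.$$
By Hölder's inequality, $\sum_b(\lambda_b\delta_b^r)^{2/(r+1)}\le(\|\lambda\|_2\delta^r)^{2/(r+1)}$. Since $\eta C=\delta N/G$, we obtain $\|Z^c\|\le(\kappa-1)\delta N^{1/(r+1)}$. This proves (7).

### A.5 Case (c)

Inequality (10) gives $\|Z^c\|\le\delta\sqrt C$, which proves (7) with $\kappa=2\sqrt s$. For the other value, assume $\Lambda<\infty$ and put $\omega=2\eta s(G+\Lambda)$. We first show that the iterates move little during an average window, however steep $h$ is.

**Lemma 2.** *For each of the sequences $x_t=W_p^t$ and $x_t=W^t$,*
$$\sum_{t=0}^{C-1}\ \max_{t\le a\le t+s}\|x_a-x_t\|\le28\,C\omega.$$

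*Proof.* Choose $v_0\in\partial h(W^0)$ of norm $\Lambda$, and let
$$h_0=h-h(W^0)-\langle v_0,\cdot-W^0\rangle\ge0.$$
Then $x_{t+1}=\operatorname{prox}_{\eta h_0}(x_t+u_t)$, where $u_t$ is the applied update minus $\eta v_0$. Extend this recursion to $t<0$ by $x_t=W^0$ and $u_t=0$.

Updates applied during $s$ consecutive iterations were generated during at most $2s$ iterations, and each is applied once. Hence
$$\sum_{j=t}^{t+s-1}\|u_j\|\le\omega,\qquad\sum_{t<C}\|u_t\|\le\frac{C\omega}{2s}.\tag{12}$$

Let $\hat x_t=\operatorname{prox}_{s\eta h_0}(x_t)$ and $m_t=\|x_t-\hat x_t\|$, so that $m_t=0$ for $t\le0$. Since $\hat x_t=\operatorname{prox}_{\eta h_0}(\hat x_t+(x_t-\hat x_t)/s)$,
$$\|x_{j+1}-\hat x_t\|\le\|x_j-\hat x_t-(x_t-\hat x_t)/s\|+\|u_j\|.\tag{13}$$
Iterating gives $\|x_a-\hat x_t\|\le2m_t+\omega$ for $t\le a\le t+s$. Thus
$$\|x_a-x_t\|\le3m_t+\omega,\qquad m_a\le m_t+\|x_a-x_t\|\le4m_t+\omega.\tag{14}$$

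The function $\psi(x)=\min_v\{2s\eta h_0(v)+\|v-x\|^2\}$ is nonnegative and vanishes at $x_0$. Using $v=\hat x_t$ and (13) with $j=t$,
$$\psi(x_{t+1})-\psi(x_t)\le\big((1-1/s)m_t+\|u_t\|\big)^2-m_t^2\le-\frac{m_t^2}s+(2m_t+\omega)\|u_t\|.$$
By (14), $m_t\le\frac4s\sum_{j=t-s+1}^tm_j+\omega$. Summing over $t$ and using (12),
$$\sum_{t<C}m_t^2\le\sum_{t<C}\|u_t\|\Big(8\sum_{j=t-s+1}^tm_j+3s\omega\Big)\le8\omega\sum_{t<C}m_t+\tfrac32C\omega^2.$$
The mean $\bar m$ of $m_0,\dots,m_{C-1}$ therefore satisfies $\bar m^2\le8\omega\bar m+\frac32\omega^2$, so $\bar m\le9\omega$. The first inequality in (14) finishes the proof. ∎

By (9), $\|Z^c\|^2\le2\sum_{t=1}^c\langle E^t,Z^t-Z^{t-1}\rangle$. The times $t\le c$ at which $U_q^j$ belongs to $E^t$ form a possibly empty interval $j+1,\dots,a(q,j)$, with $j\le a(q,j)\le j+s$. Exchanging the sums and applying Lemma 2 to both sequences,
$$\begin{aligned}\|Z^c\|^2&\le2\sum_{j<c}\sum_q\langle U_q^j,Z^{a(q,j)}-Z^j\rangle\\&\le2\eta GC(56\omega+2\delta)\le228\,(1+\Lambda/G)\,\delta^2N.\end{aligned}$$
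Since $1+\sqrt{228}<17$, this proves (7).

### A.6 Case (d)

For the ball constraint, restrict all matrices to one column. A nonzero normal vector at $x$ has the form $v=\|v\|x$ with $\|x\|=1$. So $\langle v,x-x'\rangle\ge\frac12\|v\|\|x-x'\|^2$ for every $x'$ in the ball. Applying this to both normals in (8), and then using (9),
$$\|Z^t\|^2-\|Z^{t-1}\|^2\le\|Y^t\|\big(2\delta-\|X^t\|^2\big).$$
Thus $\|Z^t\|$ can increase only when $\|X^t\|<\sqrt{2\delta}$. By induction, $\|Z^t\|\le\sqrt{2\delta}+\delta$. Hence
$$\|X^t\|^2\le\min\{2,\sqrt{2\delta}+2\delta\}^2\le8\delta.$$
Summing over the $D$ columns gives (7).

For strongly convex $h$, (10) shows that $\|Z^t\|$ can increase only when $\|X^t\|<\delta/\sqrt{2\mu\eta}$. The same induction gives $\|X^t\|\le\delta/\sqrt{2\mu\eta}+2\delta$. So $\|X^t\|^2\le\eta s^2G^2(1/\mu+8\eta)\le A\eta$. This completes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 2

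Only messages from machine 2 to machine 1 will be delayed. We first show that these delays drive the copy of machine 1 away from the others. We then give each of the two losses a slope at a place that its own machine never visits.

Put $g=G/6$ and $N=C/s$. All three regularizers have the form $h=h_0(x,y)+\lambda|z|$:

- for the constraints, $\lambda=0$ and $h_0$ is the indicator of $\{0\le y\le\theta x\}$, with $\theta=1$ or $\theta=N^{-1/2}$;
- for the mixed norm, $\lambda=g$ and $h_0=g\|\cdot\|_r$.

In each case, the $x$- and $z$-components of every subgradient of $h$ are at most $\lambda$.

### B.1 Drift in the plane

Let $B_t=\sum_{j=\tau_1^2(t)+1}^{t-1}\eta_j$. Consider the sequence $w^t=(x^t,y^t)$ given by
$$w^0=0,\qquad w^{t+1}=\operatorname{prox}_{\eta_th_0}\big(w^t+(\eta_t\lambda,\ g(B_{t+1}-B_t))\big).\tag{15}$$
By the bound on subgradients, $x^t$ is nondecreasing under every delay pattern.

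**Lemma 3.** *If $c_*\le C$ and $\sum_{t<c_*}\eta_t\ge T>0$, some admissible delay pattern gives $x^{c_*}\ge k\,gTN^{-\beta}$. Here $k=1/8$ for the constraints, and $k=1/(6r'16^{r'})$ for the mixed norm, with $r'=r/(r-1)$.*

*Proof.* One of the residue classes $0,1$ modulo $s+1$ carries at most half of $\sum_{t<c_*}\eta_t$. At the iterations $t$ in this class, deliver everything, so that $B_{t+1}=0$. There are at most $2N$ such delivery iterations before $c_*$.

The other iterations before $c_*$ form at most $3N$ blocks, each of length at most $s$. Let $a_i$ be the sum of the learning rates in block $i$. Then $\sum_ia_i\ge T/2$. In each block we may either *hold* all messages or *pass* them at once, and both choices respect the staleness bound. From iteration $c_*$ on, deliver everything at once.

**Constraints.** Hold in every block. A step in a block adds $\eta_tg$ to $y$. If the point leaves the wedge, it is projected orthogonally onto the edge $y=\theta x$, which preserves $x+\theta y$. So this step increases $x+\theta y$ by exactly $\theta\eta_tg$.

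A delivery iteration decreases $x+\theta y$ by at most $\theta y^t\le\theta^2x^{c_*}$. Therefore
$$(1+\theta^2)x^{c_*}\ge\theta gT/2-2N\theta^2x^{c_*},\qquad\text{so}\qquad x^{c_*}\ge\frac{\theta gT}{2(1+3N\theta^2)}.$$
Both values of $\theta$ give the claim.

**Mixed norm.** Let $(u_t^x,u_t)\in\partial\|w^{t+1}\|_r$ be the subgradient used in (15). It has $\ell_{r'}$ norm at most one, so $1-u_t^x\ge|u_t|^{r'}/r'$. Thus
$$\begin{gathered}x^{t+1}-x^t\ge g\eta_t|u_t|^{r'}/r',\\y^{t+1}-gB_{t+1}=y^t-gB_t-g\eta_tu_t,\\|y^{t+1}|=\|w^{t+1}\|_r|u_t|^{r'-1},\qquad u_ty^{t+1}\ge0.\end{gathered}\tag{16}$$

Put $\bar a=(\sum_ia_i^{r+1})^{1/(r+1)}$, so that $0\le B_t\le\bar a$. Let $\zeta_t=y^t-gB_t$. If $\zeta_{t+1}>0$, then $y^{t+1}>0$, so $\zeta_t\ge\zeta_{t+1}$. If $\zeta_{t+1}<-g\bar a$, then $y^{t+1}<0$, so $\zeta_t\le\zeta_{t+1}$. Since $\zeta_0=0$, induction gives $-g\bar a\le\zeta_t\le0$. Hence $|y^t|\le g\bar a$ under all choices.

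In each block, choose the option that gives the larger $x$ at the end of that block. We claim that
$$x^{c_*}\ge\frac{g\bar a}{r'16^{r'}}.\tag{17}$$
We may assume $x^{c_*}\le g\bar a$. Then $\|w\|_r\le2g\bar a$ throughout each block, under either option.

Fix a block with learning-rate sum $a$. Let $\mu$ be the larger of the two values of $a^{-1}\sum_t\eta_t|u_t|^{r'}$ over the block. By (16), the chosen option increases $x$ by at least $ga\mu/r'$.

Mark the passing trajectory with tildes. Both options start from the same point, so, with sums restricted to the block,
$$g\sum_{j\le t}\eta_j=y^{t+1}-\tilde y^{t+1}+g\sum_{j\le t}\eta_j(u_j-\tilde u_j).$$
Average over $t$ with weights $\eta_t/a$. The left side averages to at least $ga/2$. Bounding the right side by (16) and Jensen's inequality gives
$$a/2\le4\bar a\mu^{1/r}+2a\mu^{1/r'}.$$
So $\mu^{1/r}\ge a/(16\bar a)$ or $\mu^{1/r'}\ge1/8$. Since $r\le r'$ and $a\le\bar a$, either case gives $\mu\ge16^{-r'}(a/\bar a)^r$. Summing the gains over the blocks proves (17).

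Finally, Hölder's inequality gives $\bar a\ge(3N)^{-\beta}T/2\ge TN^{-\beta}/6$. ∎

### B.2 The losses

With $k$ from Lemma 3, set
$$\ell=\frac L6,\qquad\gamma=\min\Big\{g,\ \sqrt{\ell\Delta/6},\ \big(k\ell g\Delta N^{-\beta}/2\big)^{1/3}\Big\},$$
$$\rho=\frac\gamma\ell,\qquad T=\frac\Delta{2\gamma^2},\qquad M=\ell T.$$
Then $\rho\le kgTN^{-\beta}$ and $M\rho=\gamma T$.

Let $\operatorname{cl}(t)=\min\{1,\max\{0,t\}\}$. Define four functions on $\mathbb R$, all vanishing at $0$, by
$$\phi'(t)=-\operatorname{cl}(M+3-t),\qquad\psi'(t)=(1-|t-M-1|)_+,$$
$$b(t)=t(1-|t|)_+^2,\qquad H'(t)=\operatorname{cl}(t).$$
Thus $\psi=0$ on $(-\infty,M]$ and $\psi=1$ on $[M+2,\infty)$. Also $b'(0)=1$, $|b|\le4/27$, $|b'|\le1$, and $b'$ is $4$-Lipschitz. Let
$$\begin{aligned}F_1&=-gy-\lambda(x+z)+\ell\rho^2\big[\phi(z/\rho)-b(x/\rho)\psi(z/\rho)\big],\\F_2&=gy+\ell\rho^2H(x/\rho),\end{aligned}$$
and $F_p=0$ for $p\ge3$. All gradients are computed exactly.

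These losses satisfy Assumption 1. Bounding the row sums of the Hessians, which exist almost everywhere, gives $L_1=5\ell$ and $L_2=\ell$. Since $\gamma\le g$, we have $\|\nabla F_1\|\le4g$ and $\|\nabla F_2\|\le2g$. Finally, $\Phi(0)=0$, $h\ge\lambda(x+z)$ and $\phi\ge-(M+5/2)$, so
$$\Phi(0)-\inf\Phi\le\ell\rho^2(M+3)=\gamma^2T+3\gamma^2/\ell\le\Delta.$$

### B.3 The trajectory

Let $c_*$ be the first $c\le C$ with $\sum_{t<c}\eta_t\ge T$, and use the delays of Lemma 3. If there is no such $c$, use no delays, put $c_*=\infty$, and restrict attention to $c\le C$.

Machines $p\ge2$ receive every update at once, so $W_p^c=W^c$. We claim that:

- the $(x,y)$-part of $W^c$ is $0$;
- the $(x,y)$-part of $W_1^c$ is $w^c$ from (15);
- all copies share the coordinate $z^c$, and $z^{c+1}=z^c-\eta_c\gamma\phi'(z^c/\rho)$.

Suppose this holds up to iteration $c$. Then $0\le z^c\le\gamma\sum_{t<c}\eta_t$. If $c<c_*$, this gives $z^c<M\rho$. If $c\ge c_*$, Lemma 3 and monotonicity give $x^c\ge\rho$. In both cases, the gradient of $b(x/\rho)\psi(z/\rho)$ vanishes at $W_1^c$. Since $H'(0)=0$,
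$$U_1^c=\eta_c\big(\lambda,\ g,\ \lambda-\gamma\phi'(z^c/\rho)\big),\qquad U_2^c=\eta_c(0,-g,0).$$
The proximal operator acts separately on $(x,y)$ and $z$, and $\operatorname{prox}_{\eta h_0}(\eta\lambda,0)=0$. This proves the claim at $c+1$.

### B.4 No copy is nearly stationary

Let $W$ be any copy, and let $W^+=\operatorname{prox}_{h/L}(W-\nabla F(W)/L)$. Then
$$L(W-W^+)=\nabla F(W)+v\quad\text{for some }v\in\partial h(W^+).$$
Hence $\mathcal R(W)\ge\gamma$ whenever $\partial_xF(W)$ or $\partial_zF(W)$ equals $-\lambda-\gamma$. There are three cases.

1. Suppose $z^c\le(M+2)\rho$. Every copy has $z\le M\rho$, $x=0$ or $x\ge\rho$, so $b(x/\rho)\psi'(z/\rho)=0$. Thus $\partial_zF=-\lambda-\gamma$.

2. Suppose $z^c>(M+2)\rho$ and $W=W^c$. Then $x=0$ and $\psi=1$, so $\partial_xF=-\lambda-\gamma$.

3. Suppose $z^c>(M+2)\rho$ and $W=W_1^c$. Then $x^c\ge\rho$, and the $(x,y)$-part of $\nabla F(W)$ is $(\gamma-\lambda,0)$. Let $w^+=(x^+,y^+)$ be the corresponding part of $W^+$. If $w^+=0$, then $\mathcal R(W)\ge L\rho\ge\gamma$. Otherwise, positive homogeneity of $h_0$ gives
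$$\langle L(w^c-w^+),w^+\rangle=(\gamma-\lambda)x^++h_0(w^+)\ge\gamma\|w^+\|/\sqrt2.$$
The inequality uses $\theta\le1$ for the constraints. For the mixed norm, it uses $\gamma\le\lambda$ and $\|w^+\|_r\ge\|w^+\|$. Hence $\mathcal R(W)\ge\gamma/\sqrt2$.

So $\mathcal R^2\ge\gamma^2/2$ at every copy, which proves the first statement.

For the second, choose $C\ge s$ with $\sum_{t<C}\eta_t\ge3/\ell$. Then choose $\Delta$ so small that $\gamma=\sqrt{\ell\Delta/6}$, which gives $T=3/\ell$. Now $c_*$ is finite, so B.3 and B.4 apply to all $c\ge0$. Also $d_c\ge\rho$ for all $c\ge c_*$. ∎

## Appendix C: Proof of Theorem 3

Let $\delta_c=G\sum_{t=\max\{0,c-s\}}^{c-1}\eta_t$. Under replay, $W_p^c$ and $W^c$ are obtained from the same matrix $W^{c_0}$, with inputs that differ only by the omitted updates. Nonexpansiveness gives $d_c\le\delta_c$. For a constant learning rate this is (7) with $\beta=\kappa=1$, and A.1 proves the first statement.

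For the second statement, note that $\sum_c\delta_c^2\le s^2G^2\sum_c\eta_c^2<\infty$. We first show that $d_c\to0$, and that $\sup_cd_c$ and $\sum_c\eta_cd_c^2$ have deterministic finite bounds. Under replay this follows from $d_c\le\delta_c$.

For (1) with strongly convex $h$, use (10) with $\|E^t\|\le\delta_t$. It shows that $\|Z^t\|$ converges, and that both $\|Z^t\|^2$ and $2\mu\sum_t\eta_{t-1}\|X^t\|^2$ are at most $\sum_t\delta_t^2$. Since $E^t\to0$ and $\sum_t\eta_t=\infty$, we get $X^t\to0$. The required bounds follow because $\eta_t\le\eta_{t-1}$ and there are finitely many machines.

Summing (5) now gives $\mathbb E\sum_c\eta_ce_c^2<\infty$. Fix a sample path on which this sum is finite and the almost sure bounds hold.

By Assumption 1, $\|\nabla F(W^c)\|\le G+Ld_c$, so $\|\hat v^c\|\le3L_Fe_c+G+Ld_c$. For $j\ge c$, the identity $\hat W^c=\operatorname{prox}_{\eta_jh}(\hat W^c+\eta_j\hat v^c)$ gives
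$$\|W^{j+1}-\hat W^c\|\le\|W^j-\hat W^c\|+\eta_j(G+\|\hat v^c\|).$$
Put $G'=2G+3L_F+L\sup_cd_c$. By (6), whenever $e_c\le1$ and $j\ge c$,
$$\mathcal R(W^j)\le3L_F\Big(3e_c+G'\sum_{t=c}^{j-1}\eta_t\Big).\tag{18}$$

Fix $a>0$. For large $j$, let $i$ be the largest index with $\sum_{t=i}^{j-1}\eta_t\ge a$. Then $i\to\infty$ as $j\to\infty$, and this sum is eventually at most $2a$. Some $c\in[i,j)$ satisfies
$$e_c^2\le a^{-1}\sum_{t\ge i}\eta_te_t^2,$$
and the right side tends to $0$. Hence (18) gives $\limsup_j\mathcal R(W^j)\le6L_FG'a$. Since $a$ is arbitrary, $\mathcal R(W^j)\to0$. Finally, $d_j\to0$ and $\mathcal R$ is Lipschitz, so $\max_p\mathcal R(W_p^j)\to0$. ∎
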